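\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A proof of divergence for Adam in the training of\\
shallow ReLU networks for constant target functions\\
and suitably chosen input distributions}
\author{Claude}
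\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with small non-summable learning rates is known to train ReLU networks to zero risk for constant target functions and all compactly supported input distributions. This article shows that Adam can instead drive the risk to infinity. We consider networks with one hidden layer in which all weights and biases are trained, i.i.d.\ mini-batches of fixed size, non-increasing learning rates $\gamma_n$, and decay parameters with $\alpha^2<\beta<1$.

First, for given hyperparameters and $\delta>0$ we construct a finite data set on which overparametrization does not help. For every sufficiently large width $H$, Gaussian initialization with fan-out scaling, and all learning rates below a small multiple of $1/H$, with probability at least $1-\delta$ the risk after $n$ steps is at least $H^2(\gamma_1+\dots+\gamma_n)^4$ for all $n$. Second, we construct one smooth input density in dimension $18$ on which no choice of the hyperparameters prevents divergence. For every width $H\ge4$ and Gaussian initialization, the risk tends to infinity with a probability that may be tiny, but is bounded away from zero over all non-summable learning rates $\gamma_n\le1$. Both results hold for all bounded target functions, where the data set in the first one depends on the bound.
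\end{abstract}

\tableofcontents

\section{Introduction}

Most convergence guarantees for the training of artificial neural networks (ANNs) concern gradient descent or plain stochastic gradient descent (SGD). In applications, however, ANNs are very often trained with the Adam optimizer \cite{KingmaBa}, which divides each coordinate of an averaged gradient by a running estimate of its size. It is therefore a basic question whether the known guarantees remain true for Adam.

Two kinds of guarantees need hardly any structure in the input data. In the overparametrized regime, gradient descent and SGD fit non-degenerate finite data sets with high probability once the randomly initialized ANN is wide enough; see, e.g., \cite{AllenZhuLiSong,DuZhaiPoczosSingh}. For constant target functions not even a large width is needed. Extending Cheridito et al.~\cite{Cheridito}, Jentzen and Riekert \cite{JentzenRiekert} proved that the risk of SGD then tends to zero for ReLU networks with one hidden layer of any width and for any input distribution on a cube, provided that the learning rates are small and not summable. Deep ANNs are treated in \cite{Hutzenthaler}.

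For Adam there are positive and negative results on abstract objective functions. Reddi et al.~\cite{Reddi} discovered that Adam gives too little weight to rare large gradients and can therefore fail on convex problems; see also \cite{HeilmanMohanty,WangKlabjan}. An older relative of this effect is the instability of sign-based least squares algorithms in adaptive filtering \cite{DasguptaJohnson}. The systematic bias of Adam is described by the vector field introduced in \cite{DereichJentzen}. Zhang et al.~\cite{Zhang2022,Zhang2026} emphasized that the examples of \cite{Reddi} are chosen after the hyperparameters. For a fixed smooth finite-sum problem satisfying a growth condition, they proved that Adam reaches approximately critical points once its second decay parameter is close enough to one, and they gave examples of divergence for smaller values. For ANNs, the non-convergence results in \cite{DoJentzenRiekert,JentzenRiekert2024} rest on inactive neurons. They concern non-constant target functions and apply to SGD just as well as to Adam.

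These works leave open whether the bias of Adam can defeat the training of a randomly initialized ANN on a problem without label noise which SGD provably solves. This article shows that it can, already for the target function zero, and that the risk can even tend to infinity. By Theorem~\ref{thm:intro:wide}, a large width does not prevent this. By Theorem~\ref{thm:intro:fixed}, neither does choosing the hyperparameters after the problem.

We first describe the objects in these theorems. An ANN with $d\in\N$ inputs and $H\in\N$ hidden neurons has a parameter vector $\theta$ which consists of inner weights $w_j\in\R^d$, biases $b_j\in\R$, and outer weights $v_j\in\R$ for $j\in\{1,\dots,H\}$, and of an output bias $c\in\R$. Write $z^+=\max\{z,0\}$. For a bounded measurable target function $f\colon\R^d\to\R$ and a compactly supported input distribution $\mu$, the preactivations, the residual, and the true risk are
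\begin{equation}\label{eq:ann}
z_j^\theta(x)=b_j+\langle w_j,x\rangle,\qquad
r^\theta(x)=c+\sum_{j=1}^Hv_j\,z_j^\theta(x)^+-f(x),\qquad
\cL(\theta)=\int (r^\theta)^2\,\mathrm d\mu .
\end{equation}
As in \cite{JentzenRiekert}, the derivative of the ReLU function at zero is taken to be zero. The gradient $G(\theta,x)$ of $r^\theta(x)^2$ thus has the components
\begin{equation}\label{eq:gradient}
2r^\theta(x)\,v_j\one_{\{z_j^\theta(x)>0\}}\,x,\qquad
2r^\theta(x)\,v_j\one_{\{z_j^\theta(x)>0\}},\qquad
2r^\theta(x)\,z_j^\theta(x)^+,\qquad 2r^\theta(x)
\end{equation}
with respect to $w_j$, $b_j$, $v_j$, and $c$.

By \emph{hyperparameters} we mean decay parameters $\alpha\in[0,1)$ and $\beta\in(\alpha^2,1)$, a regularizing constant $\varepsilon>0$, and a mini-batch size $M\in\N$. The default values $\alpha=0.9$, $\beta=0.999$, $\varepsilon=10^{-8}$ are included, and $\alpha=0$ gives RMSprop with bias correction. By \emph{learning rates} we mean a deterministic sequence $\gamma_1\ge\gamma_2\ge\dots>0$, and we write $t_n=\gamma_1+\dots+\gamma_n$. Let $X_{n,m}$ be i.i.d.\ samples from $\mu$ which are independent of the initial value $\Theta_0$. The Adam process is given by $g_n=\frac1M\sum_{m=1}^MG(\Theta_{n-1},X_{n,m})$ and, componentwise,
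\begin{equation}\label{eq:adam}
\Theta_n=\Theta_{n-1}-\frac{\gamma_n}{D_n}\,\frac{1-\alpha}{1-\alpha^n}\sum_{k=1}^n\alpha^{n-k}g_k,\qquad
D_n=\varepsilon+\Bigl[\frac{1-\beta}{1-\beta^n}\sum_{k=1}^n\beta^{n-k}g_k^2\Bigr]^{1/2}.
\end{equation}
We say that $\Theta_0$ is \emph{Gaussian with variances $(\sigma^2,\varsigma^2)$} if all biases vanish and all weights are independent centered normal variables, with variance $\sigma^2>0$ in the inner layer and $\varsigma^2>0$ in the outer layer. The first theorem uses the fan-out scaling $(2/H,1)$; cf.\ \cite{AllenZhuLiSong,He}.

\begin{theorem}\label{thm:intro:wide}
Let hyperparameters, $\delta\in(0,1)$, and $F\in[0,\infty)$ be given. Then there exist $d\in\N$, a finitely supported probability measure $\mu$ on $\R^d$, and $\fc>0$ with the following property. For every width $H\ge1/\fc$, every target function with $|f|\le F$, and all learning rates with $\gamma_1\le\fc/H$, the Adam process whose initial value is Gaussian with variances $(2/H,1)$ satisfies
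\begin{equation}\label{eq:intro:wide}
\P\bigl(\forall\,n\in\N\colon\ \cL(\Theta_n)\ge H^2t_n^4\bigr)\ge1-\delta .
\end{equation}
In particular, if $\sum_n\gamma_n=\infty$, then $\cL(\Theta_n)\to\infty$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:intro:fixed}
There exists a probability measure $\mu$ on $\R^{18}$ with a $C^\infty$ density supported in $[-21,21]^{18}$ and with the following property. For all hyperparameters, every width $H\ge4$, every bounded target function, and every Gaussian initial value there exists $\fc>0$ such that for all learning rates with $\gamma_1\le1$ the Adam process satisfies
\begin{equation}
\P\bigl(\forall\,n\in\N\colon\ \cL(\Theta_n)\ge\fc\,t_n^4\bigr)\ge\fc .
\end{equation}
In particular, if $\sum_n\gamma_n=\infty$, then $\E[\cL(\Theta_n)]\to\infty$.
\end{theorem}

For comparison, let $f$ equal a constant $\xi$ and let $\mu$ be supported in $[a,b]^d$. By \cite[Theorem 1.1]{JentzenRiekert}, the risk of SGD tends to zero almost surely if $\sum_n\gamma_n=\infty$ and $18\max\{|\xi|,|a|,|b|,d\}^5\gamma_n\le(1+\|\Theta_0\|)^{-2}$ for all $n$. In Theorem~\ref{thm:intro:wide} we have $\E[\|\Theta_0\|^2]=2d+H$. Hence, after decreasing $\fc$, the risk of SGD tends to zero with probability at least $1-\delta$ for the same data, initialization, and non-summable learning rates for which the risk of Adam tends to infinity. The order $t_n^4$ is the largest possible one, since Adam moves each parameter by at most a multiple of $t_n$ (see Lemma~\ref{lem:votes}).

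The input distributions are constructed for the purpose, and we make no claim about typical data. In Theorem~\ref{thm:intro:wide} the dimension and the number of data points are polynomial in $1/\delta$ and $M(1-\beta)^{-1}(1-\alpha/\sqrt\beta)^{-1}$, but the exponents are very large. In Theorem~\ref{thm:intro:fixed} the number $\fc$ can be extremely small. We do not obtain a single distribution on which Adam diverges with high probability for all hyperparameters. For the Glorot initialization and the fan-in version of the He initialization we prove \eqref{eq:intro:wide} only with data that also depend on the width (Corollary~\ref{cor:other}).

The proofs rest on the fact that Adam essentially counts the signs of the gradients. Consider the linear model $x\mapsto\langle w,x\rangle$ with target zero on the three permutations of $(3,-1,-1)$. At $w=(1,1,1)$ all residuals are positive, but in each coordinate two of the three gradients are negative. Counting signs therefore makes $w$ grow. This is the mechanism known from \cite{DasguptaJohnson,Reddi}. In an ANN it meets two obstacles. The outer layer works with non-negative features which cannot be prescribed, and it tends to undo the growth of the residual. In addition, the neurons start at random positions. For Theorem~\ref{thm:intro:fixed} we exploit that a ReLU neuron can be active on a set of arbitrarily small probability, so that its gradients are rare whatever the hyperparameters are. For Theorem~\ref{thm:intro:wide} we design data on which Adam itself arranges almost all neurons so that both layers move in the wrong direction forever.

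Section~\ref{sec:adam} contains the estimates for Adam that both proofs use. Theorem~\ref{thm:intro:fixed} follows from Theorem~\ref{thm:fixed} in Section~\ref{sec:fixed}, and Theorem~\ref{thm:intro:wide} follows from Theorem~\ref{thm:wide} in Section~\ref{sec:wide}.

\section{Elementary properties of Adam processes}\label{sec:adam}

The main result of this section is Lemma~\ref{lem:votes}. It shows that a coordinate of an Adam process follows a sufficiently large majority of the signs of its gradients, and that the sizes of the gradients enter only through a logarithm. Lemma~\ref{lem:concentration} will be used to replace frequencies by probabilities.

\subsection{Description of Adam processes in the training of ANNs}

\begin{setting}\label{set:adam}
Let $d,H\in\N$, an input distribution $\mu$, a target function $f$, hyperparameters $\alpha,\beta,\varepsilon,M$, learning rates $(\gamma_n)_{n\in\N}$, and the Adam process $(\Theta_n)_{n\in\N_0}$ be as in \eqref{eq:ann}--\eqref{eq:adam}. Let $t_0=0$, $q=\alpha/\sqrt\beta\in[0,1)$, and $\fC=(1-\beta)^{-1/2}(1-q)^{-1}\ge1$.
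\end{setting}

\subsection{Representation of Adam processes by weighted signs}

\begin{lemma}\label{lem:votes}
Assume Setting~\ref{set:adam}. Fix one parameter of the ANN, and write $\vartheta_n$, $g_n$, $D_n$ for the corresponding components of $\Theta_n$, $g_n$, $D_n$. For $k\le n$ let
\begin{equation}\label{eq:omega}
\omega_{k,n}=\sum_{l=k}^n\frac{\gamma_l}{\gamma_k}\,\frac{(1-\alpha)\alpha^{l-k}}{1-\alpha^l}\,\frac{|g_k|}{D_l}.
\end{equation}
Let $\Lambda\ge1$ and $J=4\ln(\Lambda)/\ln(1/\beta)$, and call a step $k$ \emph{$\Lambda$-large} if $|g_k|\ge\varepsilon$ and $\Lambda|g_k|\ge\max_{i\le k}|g_i|$. Then
\begin{enumerate}[label=(\roman*)]
\item the $l$-th summand in \eqref{eq:omega} is at most $(1-\beta)^{-1/2}q^{l-k}$, so that $0\le\omega_{k,n}\le\fC$,
\item we have $\vartheta_n-\vartheta_0=-\sum_{k=1}^n\gamma_k\omega_{k,n}\sgn(g_k)$, so that $|\vartheta_n-\vartheta_0|\le\fC t_n$, and
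\item for $s\in\{-1,1\}$ we have
\[
s(\vartheta_n-\vartheta_0)\ge\sum_{k=1}^n\gamma_k\Bigl[\frac{1-\alpha}{3(J+1)}\one_{\{k\text{ is $\Lambda$-large}\}}-2\fC\,\one_{\{sg_k>0\}}\Bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:votes}]
Item (i) follows from $D_l\ge\sqrt{(1-\beta)\beta^{l-k}}\,|g_k|$ and $\gamma_l\le\gamma_k$. Item (ii) follows from \eqref{eq:adam} by exchanging the order of summation. Since $\omega_{k,n}=0$ if $g_k=0$, these two items give
\begin{equation}\label{eq:split}
s(\vartheta_n-\vartheta_0)\ge\sum_{k=1}^n\gamma_k\omega_{k,n}-2\fC\sum_{k=1}^n\gamma_k\one_{\{sg_k>0\}}.
\end{equation}
Assign to each $\Lambda$-large $k\le n$ an index $i\le k$ which maximizes $\beta^{-i/2}g_i^2$. Then $\Lambda^2g_k^2\ge g_i^2\ge\beta^{-(k-i)/2}g_k^2$, so that $k-i\le J$ and $|g_i|\ge\varepsilon$. Maximality also gives $g_{i-m}^2\le\beta^{-m/2}g_i^2$ for $0\le m<i$, and hence
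\[
(D_i-\varepsilon)^2\le\frac{1-\beta}{1-\beta^i}\sum_{m=0}^{i-1}\beta^{m/2}g_i^2=\frac{1+\beta^{1/2}}{1+\beta^{i/2}}\,g_i^2\le2g_i^2 .
\]
The summand $l=i$ in \eqref{eq:omega} therefore shows that $\gamma_i\omega_{i,n}\ge\gamma_k(1-\alpha)/3$. Each index $i$ is assigned to at most $J+1$ steps $k$. Together with \eqref{eq:split} this proves item (iii).
\end{proof}

\subsection{A concentration estimate that is uniform in time}

The following consequence of Hoeffding's lemma \cite{Hoeffding} is well known.

\begin{lemma}\label{lem:concentration}
Let $(\xi_k)_{k\in\N}$ be $[-1,1]$-valued and adapted to a filtration $(\mathbb F_k)_{k\in\N_0}$, let $a,\eta,\tau>0$, and let $a_k\in[0,a]$ be deterministic. Then with probability at least $1-2\exp(-2\eta^2\tau/a)$ we have for all $n\in\N$ that
\[
\Bigl|\sum_{k=1}^na_k\bigl(\xi_k-\E[\xi_k\mid\mathbb F_{k-1}]\bigr)\Bigr|\le\eta\Bigl(\tau+\sum_{k=1}^na_k\Bigr).
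\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
Denote the sum on the left by $N_n$ and let $\lambda=2\eta/a$. Since $\lambda^2a_k^2/2\le\lambda\eta a_k$, Hoeffding's lemma shows that the two processes $\exp(\pm\lambda N_n-\lambda\eta\sum_{k\le n}a_k)$ are supermartingales. By the maximal inequality, each of them exceeds $e^{\lambda\eta\tau}$ with probability at most $e^{-\lambda\eta\tau}$.
\end{proof}

\section{Divergence of Adam processes for a fixed input distribution}\label{sec:fixed}

This section proves Theorem~\ref{thm:intro:fixed}. The input distribution is a mixture of levels $L\in\N$ with probabilities $2^{-L}$. For each level, Lemma~\ref{lem:direction} provides four neurons which are active on this level only and for which the mean sign of the negative gradient is a positive multiple of the parameter vector. If $L$ is large, then Adam has forgotten each sample of level $L$ before the next one arrives, and it gives all of them almost the same weight. This is made precise in Theorem~\ref{thm:fixed}.

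\subsection{Description of the input distribution}

\begin{setting}\label{set:fixed}
Let $(\chi_1,\dots,\chi_4)=(1,1,-1,-1)$, let $e_1,\dots,e_4$ be the standard basis of $\R^4$, and let
\[
P=\begin{pmatrix}3&-1&1&1\\-1&3&1&1\\1&1&3&-1\\1&1&-1&3\end{pmatrix},\qquad
A=\begin{pmatrix}-1&0&1&1\\0&-1&1&1\\1&1&-1&0\\1&1&0&-1\end{pmatrix}.
\]
For $L\in\N$ and $j,u\in\{1,\dots,4\}$ let $\lambda_L=(2L(L+1))^{-2}$ and define $a^{L,u},y^{L,j}\in\R^6$ by
\[
a^{L,u}=(e_u,\,L^{-1},\,L^{-2}),\qquad
y^{L,j}=\bigl((\lambda_LP_{jk}-L^{-2}-1)_{k=1}^4,\ 2L^{-1},\ -1\bigr).
\]
For $k\in\{1,\dots,6\}$ let $W^{L,k}=\frac1{18}A^{-1}(y^{L,j}_k)_{j=1}^4\in\R^4$. The symmetric matrix $A$ has the eigenvalues $1,-1,-1,-3$, and $|y_k^{L,j}|\le3$, so that $|W^{L,k}_u|\le\frac13$.

Let $\mu$ be the law of the following random point $X\in(\R^3)^6$. Draw a \emph{level} $L\in\N$ with probability $2^{-L}$ and a uniformly distributed \emph{site} $u\in\{1,\dots,4\}$. For each $k$ let $\pi_k$ be a uniformly distributed permutation of $(1,1,-2)$, and let $s_k$ be a sign with conditional mean $3W^{L,k}_u$. Let $N$ have a fixed $C^\infty$ density supported in $[-1,1]^{18}$. All these draws are otherwise independent. Put
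\[
X=\bigl(6a_k^{L,u}(1,1,1)+7s_k\pi_k\bigr)_{k=1}^6+10^{-3}L^{-5}N .
\]
\end{setting}

\subsection{Mean signs of the gradients}

\begin{lemma}\label{lem:direction}
Assume Setting~\ref{set:fixed} and let $L\in\N$. Let $\theta^\circ=(w_j,b_j,v_j)_{j=1}^4$ be given by $b_j=1$, $v_j=\chi_j$, and $w_j=\frac1{18}(y_k^{L,j}(1,1,1))_{k=1}^6$. For a sample $X$ with site $u$ let $\Sigma(X)$ be the vector whose components with respect to $(w_j,b_j,v_j)$ are
\[
\chi_u\one_{\{P_{ju}>0\}}\bigl(\chi_j\sgn(X),\ \chi_j,\ 1\bigr),\qquad j\in\{1,\dots,4\}.
\]
Then
\begin{enumerate}[label=(\roman*)]
\item $\mu$ has a $C^\infty$ density supported in $[-21,21]^{18}$,
\item for a sample with level $L'$, site $u$, and $N=0$ we have $z_j^{\theta^\circ}(X)=\lambda_LP_{ju}-(1/L-1/L')^2$, and this is at most $-\max\{\lambda_L,\lambda_{L'}\}$ if $L'\ne L$, and
\item $\E[\Sigma(X)\mid X\text{ has level }L]=-\frac14\theta^\circ$.
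\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
The bound on the support follows from $a_k^{L,u}\in[0,1]$. Each derivative of the conditional density given the level is bounded by a polynomial in the level. As the levels have geometric probabilities, item (i) follows.

If $N=0$, then the entries of the $k$-th block of $X$ sum to $18a_k^{L',u}$. Hence $z_j^{\theta^\circ}(X)=1+\langle y^{L,j},a^{L',u}\rangle$, which is the formula in item (ii). The bound follows from $P_{ju}\le3$ and from $(1/L-1/L')^2\ge4\max\{\lambda_L,\lambda_{L'}\}$ for $L'\ne L$.

The entries of the $k$-th block of $X$ have the signs of $s_k\pi_k$. Given the level $L$ and the site $u$, each of these signs therefore has mean $W_u^{L,k}$. Moreover, $\chi_j\chi_u\one_{\{P_{ju}>0\}}=-A_{ju}$. Averaging over $u$ and using $\sum_uA_{ju}W_u^{L,k}=\frac1{18}y_k^{L,j}$ and $\sum_uA_{ju}=1$ gives item (iii).
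\end{proof}

\subsection{Divergence analysis for arbitrary hyperparameters}

\begin{theorem}\label{thm:fixed}
Assume Settings~\ref{set:adam} and~\ref{set:fixed} with $H\ge4$. Then there exist $\fc>0$ and a parameter vector $\theta^{\mathrm{in}}$ with vanishing biases, neither of which depends on the learning rates, such that for $\gamma_1\le1$ and every deterministic $\Theta_0$ with $\|\Theta_0-\theta^{\mathrm{in}}\|_\infty\le1$ we have
\[
\P\bigl(\forall\,n\in\N\colon\ \cL(\Theta_n)\ge\fc\,t_n^4\bigr)\ge\tfrac12 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In this proof the constants in $O(\cdot)$ depend only on $\alpha,\beta,M$. We first choose a level $L$ that is large in terms of $\alpha,\beta,M$, and then $\tau>0$ that is large in terms of $\alpha,\beta,M,L,\varepsilon,\sup|f|$. Let
\[
p=2^{-L},\qquad\omega=(1-\alpha)\fC,\qquad\kappa=\tfrac14Mp\,\omega,\qquad S_n=\kappa(\tau+t_n).
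\]
In particular, we may assume that $L\le L^{-6}S_0$. We may also assume that the samples are generated together with their levels and sites.

Let $\theta^\circ$ be as in Lemma~\ref{lem:direction} and let $\bar w\in(\R^3)^6$ have the entries $\frac1{18}$ in the first four blocks and zero elsewhere. Then $\langle\bar w,X\rangle=1$ if $N=0$. Let $\theta^\bullet$ arise from $\theta^\circ$ by replacing $(w_j,b_j)$ with $(w_j+\bar w,0)$, so that Lemma~\ref{lem:direction}(ii) also holds for $\theta^\bullet$. The first four neurons of $\theta^{\mathrm{in}}$ are given by $\kappa\tau\theta^\bullet$, all others by $(w_j,b_j,v_j)=(-\kappa\tau\bar w,0,0)$, and the output bias is zero. For large $\tau$ the neurons $j>4$ of $\Theta_0$ have negative preactivations on the support of $\mu$, so they never move and never contribute. We call the $80$ parameters of the first four neurons the \emph{core}.

\emph{Step 1: frequencies.} Call a step $k$ \emph{isolated} if $k>L$, the $k$-th batch contains a sample of level $L$, and the batches $k-L,\dots,k+L$ contain no other such sample. Call it \emph{crowded} if its batch contains a sample of level $L$ and it is not isolated. For isolated $k$ let $\xi_k$ be the value of $\Sigma$ at this sample, and otherwise let $\xi_k=0$. A step $k>L$ is isolated with probability at most $Mp$ and crowded with probability $O(Lp^2)$, and Lemma~\ref{lem:direction}(iii) gives
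\[
\E[\xi_k]=-\tfrac14Mp(1-p)^{M(2L+1)-1}\theta^\circ .
\]
Within a residue class modulo $2L+1$ these random objects are independent. We apply Lemma~\ref{lem:concentration} with $a=1$ and $\eta=L^{-7}p$ to each class. For large $\tau$ we obtain an event of probability at least $\frac12$ on which for all $n$
\begin{equation}\label{eq:frequencies}
-\omega\sum_{k\le n}\gamma_k\xi_k=\kappa t_n\theta^\circ+O(L^{-6}S_n),\qquad
\sum_{\substack{k\le n\\\text{isolated}}}\gamma_k=O(S_n),\qquad
\sum_{\substack{k\le n\\\text{crowded}}}\gamma_k=O(L^{-6}S_n).
\end{equation}
On this event we prove by induction that for all $n\in\N_0$
\begin{equation}\label{eq:cone}
\bigl\|\Theta_n^{\mathrm{core}}-\kappa\tau\theta^\bullet-\kappa t_n\theta^\circ\bigr\|_\infty\le L^{-5}S_n .
\end{equation}
The case $n=0$ holds by assumption.

\emph{Step 2: consequences of \eqref{eq:cone}.} The inner weight vectors of $\theta^\bullet$ and $\theta^\circ$ have $\ell^1$-norm at most $3$. For a sample with level $L'$ and site $u$, the bound \eqref{eq:cone} therefore gives
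\[
\bigl|S_n^{-1}z_j^{\Theta_n}(X)-\lambda_LP_{ju}+(1/L-1/L')^2\bigr|\le3\cdot10^{-3}(L')^{-5}+(18\cdot21+1)L^{-5},\qquad j\le4 .
\]
Since $\lambda_m\ge m^{-4}/16$ for all $m$, Lemma~\ref{lem:direction}(ii) shows that $z_j^{\Theta_n}(X)<0$ if $L'\ne L$. If $L'=L$, then $z_j^{\Theta_n}(X)=\lambda_LS_n(P_{ju}+O(1/L))$. The outer weights equal $S_n(\chi_j+O(L^{-5}))$. By Lemma~\ref{lem:votes}(ii), the output bias satisfies $|c-f|\le1+\fC t_n+\sup|f|\le L^{-1}\lambda_LS_n^2$ for large $\tau$. As $\sum_j\chi_jP_{ju}^+=\chi_u$, we obtain for samples of level $L$ that
\begin{equation}\label{eq:residual:fixed}
r^{\Theta_n}(X)=\lambda_LS_n^2\bigl(\chi_u+O(1/L)\bigr).
\end{equation}
Thus the core of $G(\Theta_n,X)$ vanishes unless $X$ has level $L$, and then it has the signs $\Sigma(X)$. All entries of $X$ have modulus at least $\frac12$, so the non-zero core components have modulus between constant multiples of $\lambda_L^2S_n^3$ and of $\lambda_LS_n^3$.

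\emph{Step 3: the induction step.} Assume \eqref{eq:cone} at $0,\dots,n-1$. Fix a core parameter and use the notation of Lemma~\ref{lem:votes}. Let $k\le n-L$ be isolated with $g_k\ne0$. By Step 2, we have $g_i=0$ for $0<|i-k|\le L$ and $|g_i|=O(L^4)|g_k|$ for $i<k$. For large $\tau$ we also have $\varepsilon\le\beta^{2L}|g_k|$. Consequently,
\[
D_{k+m}=\sqrt{(1-\beta)\beta^m}\,|g_k|\,\bigl(1+O(L^8\beta^L)\bigr),\qquad0\le m\le L .
\]
We insert this in \eqref{eq:omega}, use $1-\alpha^{k+m}=1+O(\alpha^L)$, and bound the summands with $l>k+L$ by Lemma~\ref{lem:votes}(i). Since $\omega=\sum_{m\ge0}(1-\alpha)(1-\beta)^{-1/2}q^m$, the result is
\[
\gamma_k\omega_{k,n}=\gamma_k\omega+O\bigl(L^{-6}\gamma_k+\gamma_k-\gamma_{k+L}\bigr).
\]
We have $\sum_k(\gamma_k-\gamma_{k+L})\le L$, and the last $L$ steps contribute $O(L)$ to the sum in Lemma~\ref{lem:votes}(ii). Steps that are neither isolated nor crowded contribute nothing. Hence \eqref{eq:frequencies} yields
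\[
\Theta_n^{\mathrm{core}}-\Theta_0^{\mathrm{core}}=\kappa t_n\theta^\circ+O(L^{-6}S_n).
\]
For large $L$ this implies \eqref{eq:cone} at $n$ and completes the induction. Finally, \eqref{eq:residual:fixed} gives $\cL(\Theta_n)\ge\frac14p\lambda_L^2\kappa^4t_n^4$ for all $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro:fixed}]
A Gaussian initial value satisfies $\|\Theta_0-\theta^{\mathrm{in}}\|_\infty\le1$ with positive probability, and it is independent of the samples. The claim follows from Lemma~\ref{lem:direction}(i) and Theorem~\ref{thm:fixed}.
\end{proof}

\section{Divergence of Adam processes with high probability for wide ANNs}\label{sec:wide}

This section proves Theorem~\ref{thm:intro:wide}. We begin with an informal account of the construction.

The data points come in groups, called sites, which are either triggers or bulk sites. Each trigger owns a block of input coordinates, its channel, in which all its points have tiny negative entries. A point with index $i$ also has much larger entries, but only in the $i$-th part of each channel. For any one weight these large entries are rare, so by Lemma~\ref{lem:votes} the tiny entries decide where the weight moves. The large entries decide how the preactivations change.

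One trigger, denoted by $*$, amplifies its initial residual and imposes prescribed signs on the residuals at the other triggers. These sort the neurons according to their initial weights. Eventually, almost every neuron is weakly active on all bulk sites where the residual and its outer weight have opposite signs, and it is active on only a small part of the other bulk sites. The few strong activations determine the signs of the residuals. The many weak ones form a majority which makes the outer weights grow. Lemmas~\ref{lem:channels}--\ref{lem:signs} verify this picture by an induction over the steps.

Throughout this section the integer $K$ exceeds a sufficiently large absolute constant $K_0$, and all constants in $O(\cdot)$ are absolute.

\subsection{Description of the input distribution and of the training process}

\begin{setting}\label{set:data}
Let $B\ge1$ and $Q=K^{400}$. The set $\cT$ of \emph{triggers} consists of a symbol $*$ and of the pairs $(\chi,l)$ with $\chi\in\{-1,1\}$ and $0\le l\le K$. The \emph{bulk sites} are the symbols $[\chi,l]$ with $\chi\in\{-1,1\}$ and $1\le l\le K$. The sign $\chi_u$ of a site $u$ is its first entry, and $\chi_*=1$. Let $e_u=0\in\R^5$ for bulk sites and let
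\[
e_*=(1,0,0,0,0),\quad e_{(1,l)}=(0,\cos\tfrac{\pi l}K,\sin\tfrac{\pi l}K,0,0),\quad e_{(-1,l)}=(0,0,0,\cos\tfrac{\pi l}K,\sin\tfrac{\pi l}K).
\]
For $y\in\R^{\cT}$ write $S_\chi=\sum_{l=0}^Ky_{\chi,l}$, and define linear forms $\ell_u(y)=\sum_{u'\in\cT}a_{u,u'}y_{u'}$ by
\begin{equation}\label{eq:forms}
\begin{aligned}
\ell_*(y)&=y_*-K^{-10}(S_1+S_{-1}),\\
\ell_{(\chi,l)}(y)&=y_{\chi,l}-S_{-\chi}+\chi K^{10}y_*-K^{-10}S_\chi,\\
\ell_{[\chi,l]}(y)&=S_{-\chi}+K^{31}\Bigl(y_{\chi,l}-K^{-6}S_\chi-K^{12}\textstyle\sum_{m=0}^{l-1}y_{\chi,m}\Bigr).
\end{aligned}
\end{equation}
Let $d=5+(2K+3)Q^5$, and label the coordinates after the first five by $(u',i',k)\in\cT\times\{1,\dots,Q\}\times\{1,\dots,Q^4\}$. For a site $u$ and an \emph{index} $i\in\{1,\dots,Q\}$ let $x^{u,i}\in\R^d$ have the first five coordinates $Be_u$ and the further coordinates
\begin{equation}\label{eq:points}
x^{u,i}_{(u',i',k)}=BQ^{-3}\bigl(a_{u,u'}\one_{\{i'=i\}}-Q^{-2}\one_{\{u'=u\}}\bigr).
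\end{equation}
Let $\mu$ be the law of $x^{u,i}$ for independent $u$ and $i$, where $i$ is uniformly distributed, each trigger has probability $K^{-2}$, and the bulk sites share the remaining probability equally.
\end{setting}

We have $\sum_{u'}|a_{u,u'}|\le K^{45}$ for all sites and $\sum_{u'}|a_{u,u'}|\le2K^{10}$ for triggers. In particular, $\mu$ is supported on at most $5KQ$ points of $[-B,B]^d$.

\begin{setting}\label{set:wide}
Assume Settings~\ref{set:adam} and~\ref{set:data}, let $\Theta_0$ be Gaussian with variances $(\sigma^2,\varsigma^2)$, and assume
\begin{gather}
\frac{M}{(1-\beta)(1-q)}\le K^{1/5},\qquad H\ge Q^2,\qquad\sigma\le Q^{1/2}\varsigma,\qquad\gamma_1\le\frac{\sigma}{Q^4\sqrt H},\label{eq:ass1}\\
HB\varsigma\ge1,\qquad\sup|f|\le K^{-2}B\sqrt H\sigma\varsigma,\qquad\varepsilon\le Q^{-6}B^2\min\{\sqrt H\sigma\varsigma^2,\,H\sigma^2\varsigma\}.\label{eq:ass2}
\end{gather}
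Write $w_j(n)$ and $v_j(n)$ for the weights of $\Theta_n$. Let $\zeta_{j,u}$ be the scalar product of $e_u$ with the first five coordinates of $w_j(0)/\sigma$, and let $\fs\in\{-1,1\}$ be the sign of $\sum_jv_j(0)\zeta_{j,*}^+$. In this setting a vanishing number is given the sign $1$. Define the rescaled quantities
\begin{gather*}
h=H^{-1/2},\qquad\nu=\frac{\sigma}{Q\varsigma},\qquad T_n=\frac{Qt_n}\sigma,\qquad V_{j,n}=\frac{\fs\,v_j(n)}\varsigma,\qquad Z_{j,n}=\frac{z_j^{\Theta_n}}{B\sigma},\\
\cR_n=\frac{\fs\,r^{\Theta_n}}{HB\sigma\varsigma},\qquad
Y^{j,i}_{n,u}=\frac1{\sigma Q^3}\sum_{k=1}^{Q^4}\bigl(w_j(n)-w_j(0)\bigr)_{(u,i,k)},\quad u\in\cT .
\end{gather*}
Let $\chi_j$ be the sign of $V_{j,0}$ and let $\rho_j=\max_l|\zeta_{j,(-\chi_j,l)}|$. The neuron $j$ has \emph{type} $l\in\{1,\dots,K\}$ if
\begin{gather*}
|V_{j,0}|\ge1,\qquad\zeta_{j,*}\le-1,\qquad\rho_j\le K^{-10},\\
\zeta_{j,(\chi_j,l)}>0,\qquad\zeta_{j,(\chi_j,m)}\le-K^{-2}\quad\text{for }0\le m<l .
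\end{gather*}
It is \emph{on} at a site at time $n$ if $Z_{j,n}>0$ at all points of this site, and \emph{off} if $Z_{j,n}\le0$ at all of them.
\end{setting}

We will use the following consequences of \eqref{eq:ass1} without further reference:
\[
\fC M\le K^{1/5},\qquad h\le Q^{-1},\qquad\nu\le K^{-200},\qquad T_n-T_{n-1}\le hQ^{-3}.
\]

\subsection{A priori estimates for the rescaled quantities}

\begin{lemma}\label{lem:apriori}
Assume Setting~\ref{set:wide} and let $x=x^{u,i}$. Then for all $j$, $n$, and $u'\in\cT$ we have $|Y^{j,i}_{n,u'}|\le\fC T_n$, $|V_{j,n}-V_{j,0}|\le\fC\nu T_n$, and
\begin{equation}\label{eq:linear}
\bigl|Z_{j,n}(x)-Z_{j,0}(x)-\ell_u(Y_n^{j,i})\bigr|\le KT_n/Q .
\end{equation}
In particular, $|Z_{j,n}(x)-Z_{j,0}(x)|$ is at most $K^{46}T_n$, and at most $K^{11}T_n$ if $u$ is a trigger.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Each parameter moves by at most $\fC t_n$, which gives the first two bounds. By \eqref{eq:points}, the terms $a_{u,u'}\one_{\{i'=i\}}$ contribute exactly $\ell_u(Y_n^{j,i})$ to $Z_{j,n}(x)-Z_{j,0}(x)$. If $u$ is a trigger, then the remaining terms in \eqref{eq:points} contribute $-Q^{-2}\sum_{i'}Y^{j,i'}_{n,u}$, which has modulus at most $\fC T_n/Q$. The bias and the first five coordinates contribute at most $3\fC T_n/Q$. This proves \eqref{eq:linear}, and the last claim follows from the bounds on $\sum_{u'}|a_{u,u'}|$.
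\end{proof}

\subsection{Properties of the random initialization and of the samples}

From now on \emph{large} means $Q^6$-large in the sense of Lemma~\ref{lem:votes}. Let $\P_k$ denote the probability with respect to the $k$-th batch, with $\Theta_0$ and the earlier batches held fixed. We call the neuron $j$ \emph{regular} if it has the following three properties.
\begin{enumerate}[label=(R\arabic*)]
\item The numbers $|V_{j,0}|$ and $|\zeta_{j,u}|$, $u\in\cT$, lie in $[K^{-120},K]$.
\item We have $|Z_{j,0}(x^{u,i})-\zeta_{j,u}|\le K^{-300}$ for all sites $u$ and indices $i$.
\item For each of its $d+1$ weights, with gradients $g_k$, and for each of the three sequences of events $A_k=\{g_k>0\}$, $A_k=\{g_k<0\}$, $A_k=\{k\text{ is large}\}$ we have for all $n$ that
\[
\Bigl|\sum_{k=1}^n(T_k-T_{k-1})\bigl(\one_{A_k}-\P_k(A_k)\bigr)\Bigr|\le(T_n+h)/Q .
\]
\end{enumerate}
For $\Lambda=Q^6$ the first condition in \eqref{eq:ass1} gives $3(J+1)/(1-\alpha)=O(K^{1/5}\ln K)\le K^{1/4}$. By Lemma~\ref{lem:votes}(iii) and (R3), each weight $\vartheta$ of a regular neuron thus satisfies for $s\in\{-1,1\}$ that
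\begin{equation}\label{eq:majority}
\frac{sQ}\sigma(\vartheta_n-\vartheta_0)\ge\sum_{k=1}^n(T_k-T_{k-1})\Bigl[\frac{\P_k(k\text{ is large})}{K^{1/4}}-2\fC\,\P_k(sg_k>0)\Bigr]-\frac{3\fC(T_n+h)}Q .
\end{equation}

\begin{lemma}\label{lem:event}
Assume Setting~\ref{set:wide}. Then there is an event $\mathcal G$ with $\P(\mathcal G)\ge1-K^{-1/2}$ on which the following statements hold for all data points $x$, triggers $u$, signs $\chi$, and $l\in\{1,\dots,K\}$.
\begin{enumerate}[label=(G\arabic*)]
\item We have $\frac1H\sum_{j\text{ not regular}}(1+|V_{j,0}|)\le K^{-55}$ and $\frac1H\sum_jZ_{j,0}(x)^2\le4$.
\item At least $H/100$ regular neurons satisfy $\chi V_{j,0}\ge1$, $\zeta_{j,*}>0$, and $\zeta_{j,u}>0$. At least $K^{-22}H$ regular neurons satisfy $\chi_j=\chi$ and have type $l$.
\item We have $|\cR_0(x)|\le Kh$, and $\cR_0(x)\ge h/K$ if $x$ belongs to the site $*$.
\end{enumerate}
\end{lemma}

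\begin{proof}[Proof of Lemma~\ref{lem:event}]
For triggers $u$ the variable $\zeta_{j,u}$ is standard normal. By \eqref{eq:points}, the variable $Z_{j,0}(x^{u,i})-\zeta_{j,u}$ is, for every site, centered normal with standard deviation at most $(K^{45}+1)/Q\le2K^{-355}$. By Lemma~\ref{lem:concentration}, property (R3) fails with probability at most $6(d+1)e^{-2Q}$. Hence a given neuron fails to be regular with probability at most $K^{-118}$. By the Cauchy--Schwarz inequality, the first sum in (G1) has expectation at most $2K^{-59}$. Since $\E[Z_{j,0}(x)^2]\le2$, the second bound in (G1) fails for a given $x$ with probability $O(1/H)$. So (G1) fails with probability $O(K^{-4})$.

For (G2) we count the neurons for both possible values of $\fs$, so that the conditions for different neurons become independent. The first set of conditions has probability at least $\P(v_j(0)\ge\varsigma)/4>1/30$. For the second set write $\zeta_{j,(\chi,m)}=\varrho\cos(\psi-\pi m/K)$, where $(\varrho,\psi)$ are the polar coordinates of a standard normal vector in the plane. The last two conditions in the definition of type $l$ hold if $\varrho\ge1$ and $\psi\in\frac\pi2+\frac\pi K[l-\frac23,l-\frac13]$, which has probability $e^{-1/2}/(6K)$. The condition $\rho_j\le K^{-10}$ has probability at least $K^{-20}/4$. By independence, the second set of conditions has probability at least $4K^{-22}$. Chebyshev's inequality, $H\ge Q^2$, and (G1) show that (G2) fails with probability $O(K^{-4})$.

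Finally, let $U(x)=h\varsigma^{-1}\sum_jv_j(0)Z_{j,0}(x)^+$ and $U_*=h\varsigma^{-1}\sum_jv_j(0)\zeta_{j,*}^+$. Then $\fs U_*=|U_*|$, and \eqref{eq:ass2} gives $|\cR_0(x)/h-\fs U(x)|\le K^{-2}$. Given the inner weights, $U(x)$ and $U_*$ are centered normal. Except on an event of probability $O(KQ/H)$, their conditional variances are at most $4$ and at least $\frac14$, respectively. Thus $\max_x|U(x)|\le K/2$ and $|U_*|\ge3/K$ hold with probability $1-O(1/K)$. Since $\E[|U(x^{*,i})-U_*|^2]\le4K^{-710}$, the same is true for $\max_i|U(x^{*,i})-U_*|\le1/K$. These three bounds imply (G3).
\end{proof}

All further arguments are pathwise and take place on $\mathcal G$.

\begin{lemma}\label{lem:residual}
Assume Setting~\ref{set:wide}. On $\mathcal G$ we have $|V_{j,n}|\le K(1+\nu T_n)$ for regular $j$, and at all data points
\begin{gather}
\Bigl|\cR_n-\cR_0-\frac1H\sum_{j\text{ regular}}V_{j,n}\bigl(Z_{j,n}^+-Z_{j,0}^+\bigr)\Bigr|\le K^{-8}T_n(1+\nu T_n),\label{eq:decomposition}\\
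|\cR_n|\le K^{48}(T_n+h)(1+\nu T_n).\label{eq:envelope}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
The bound on $V_{j,n}$ follows from (R1) and Lemma~\ref{lem:apriori}. With $c(n)$ denoting the output bias, we have
\[
\cR_n-\cR_0=\frac1H\sum_jV_{j,n}\bigl(Z_{j,n}^+-Z_{j,0}^+\bigr)+\frac1H\sum_j(V_{j,n}-V_{j,0})Z_{j,0}^+ +\frac{\fs\,c(n)}{HB\sigma\varsigma}.
\]
By (G1), \eqref{eq:ass2}, and Lemma~\ref{lem:apriori}, the last two terms have modulus at most $2\fC\nu T_n$ and $\fC T_n/Q$. The neurons that are not regular contribute at most $\fC K^{-55}K^{46}T_n(1+\nu T_n)$ to the first term. This proves \eqref{eq:decomposition}. Combining it with (G3) and Lemma~\ref{lem:apriori} gives \eqref{eq:envelope}.
\end{proof}

\subsection{Persistence of the activation patterns and of the signs of the residuals}

We call a time $n\in\N_0$ \emph{admissible} if the following statements hold at time $n$ for all regular neurons $j$.
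\begin{enumerate}[label=(A\arabic*)]
\item We have $\chi_jV_{j,n}\ge\frac12|V_{j,0}|+K^{-1}\nu T_n$.
\item The neuron is on at each trigger $u$ with $\chi_u=\chi_j$ and $\zeta_{j,u}>0$.
\item If $T_n\ge K^4\rho_j$, then it is off at all triggers $(-\chi_j,l)$.
\item If it has type $l$, then it is off at $*$ and at $(\chi_j,m)$ for all $m<l$.
\item If $T_n\ge K^{60}$, then $Z_{j,n}\ge K^{-4}T_n$ at all points of the sites $[-\chi_j,l]$, and for each index $i$ there is at most one $l$ with $Z_{j,n}(x^{[\chi_j,l],i})>0$.
\item We have $\chi_u\cR_n\ge K^{-6}(T_n+h)(1+\nu T_n)$ at all points of the site $u$ if $u=*$, if $u$ is a trigger and $T_n\ge h$, or if $u$ is a bulk site and $T_n\ge K^{60}$.
\end{enumerate}

\begin{setting}\label{set:induction}
Assume Setting~\ref{set:wide}, fix an outcome in $\mathcal G$, and let $n\in\N_0$ be such that all times $k<n$ are admissible. Write $T=T_n$ and
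\[
E_*=K(T+h)/Q,\qquad E=E_*+Kh,\qquad\fe=K^{-300}(1+T),
\]
and let $E_u=E$ for triggers $u\ne*$. When a neuron $j$ and an index $i$ are fixed, write $Y_u=Y^{j,i}_{n,u}$ and $S_\chi=\sum_lY_{\chi,l}$.
\end{setting}

In this setting $K^{46}E\le\fe$, and Lemma~\ref{lem:apriori} gives $\sum_{u\in\cT}|Y_u|\le\frac14K^2T$. The next four lemmas show that $n$ is admissible.

\begin{lemma}\label{lem:channels}
Assume Setting~\ref{set:induction}, and fix a regular neuron $j$, an index $i$, and a trigger $u$. Then
\begin{enumerate}[label=(\roman*)]
\item $\chi_j\chi_uY_u\ge-E_u$,
\item $Y_u\ge K^{-3}T-E_u$ if $\chi_u=\chi_j$ and $\zeta_{j,u}>0$, and in particular $S_{\chi_j}\ge K^{-3}T-(K+1)E$,
\item $|Y_{-\chi_j,l}|\le K^5\rho_j+E$ for all $l$, and
\item $|Y_*|\le E$ and $|Y_{\chi_j,m}|\le E$ for all $m<l$ if $j$ has type $l$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:channels}]
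The number $Y_u$ is the average of $Q(\vartheta_n-\vartheta_0)/\sigma$ over the $Q^4$ weights $\vartheta$ of the neuron $j$ with labels $(u,i,\cdot)$. We apply \eqref{eq:majority} to each of them. Let $k\le n$. With $\P_k$-probability at least $1-M/Q$ the $k$-th batch contains no point with index $i$. In this case \eqref{eq:gradient} and \eqref{eq:points} give
\begin{equation}\label{eq:channel:gradient}
g_k=-\frac{2HB^2\sigma\varsigma^2}{MQ^5}\,V_{j,k-1}\sum_{m\colon X_{k,m}\text{ has site }u}\cR_{k-1}(X_{k,m})\,\one_{\{Z_{j,k-1}(X_{k,m})>0\}} .
\end{equation}

Suppose that $u=*$ or $T_{k-1}\ge h$. Then (A1) and (A6) show that $\P_k(\chi_j\chi_ug_k>0)\le M/Q$. The increments $T_k-T_{k-1}$ of the steps with $T_{k-1}<h$ sum to at most $2h$. Hence \eqref{eq:majority} with $s=\chi_j\chi_u$ gives item (i).

Suppose in addition that $\chi_u=\chi_j$ and $\zeta_{j,u}>0$, and consider the non-decreasing sequence $\Gamma_k=HB^2\sigma\varsigma^2(T_{k-1}+h)(1+\nu T_{k-1})^2$. By Lemma~\ref{lem:residual}, we have $|g_{k'}|\le2K^{49}\Gamma_k$ for all $k'\le k$, whatever the $k$-th batch is. With $\P_k$-probability at least $K^{-2}/2$, this batch contains no point with index $i$ and its first point has site $u$. Then (R1), (A1), (A2), (A6), and \eqref{eq:channel:gradient} give $|g_k|\ge K^{-127}Q^{-5}\Gamma_k$, which is at least $\varepsilon$ by \eqref{eq:ass2}. Thus $\P_k(k\text{ is large})\ge K^{-2}/2$, and \eqref{eq:majority} gives the first claim of item (ii). The second claim follows, because one of the two opposite non-zero numbers $\zeta_{j,(\chi_j,0)}$ and $\zeta_{j,(\chi_j,K)}$ is positive.

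Finally, let $u$ be any trigger and let $T'\ge0$ be such that $j$ is off at $u$ at all times $k<n$ with $T_k\ge T'$. Then \eqref{eq:channel:gradient} shows that $\P_k(g_k\ne0)\le M/Q$ whenever $T_{k-1}\ge T'$. Using \eqref{eq:majority} with both signs, we get $|Y_u|\le KT'+E$. Items (iii) and (iv) now follow from (A3) with $T'=K^4\rho_j$ and from (A4) with $T'=0$.
\end{proof}

\begin{lemma}\label{lem:outer}
Assume Setting~\ref{set:induction}. Then \textup{(A1)} holds at time $n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $j$ be regular and let $s=\fs\chi_j$. The gradients of the outer weight $v_j$ satisfy
\[
sg_k=\frac{2HB^2\sigma^2\varsigma}M\sum_{m=1}^M\chi_j\cR_{k-1}(X_{k,m})\,Z_{j,k-1}(X_{k,m})^+ .
\]
Let $k\le n$ satisfy $T_{k-1}\ge K^{60}$. Call a point $x$ exceptional if it belongs to a trigger, or if it belongs to a bulk site of sign $\chi_j$ and $Z_{j,k-1}(x)>0$. By (A5), the exceptional points have probability at most $(2K+3)K^{-2}+1/(2K)\le3/K$. By (A6), all other points contribute non-positive terms to $sg_k$. Hence $\P_k(sg_k>0)\le3M/K$.

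With $\P_k$-probability at least $\frac13$, the batch contains no exceptional point and its first point belongs to a bulk site of sign $-\chi_j$. Let $\Gamma=HB^2\sigma^2\varsigma\,T_{k-1}(T_{k-1}+h)(1+\nu T_{k-1})$. For such a batch (A5), (A6), and \eqref{eq:ass2} give $|g_k|\ge K^{-11}\Gamma\ge\varepsilon$. On the other hand, (R1), (R2), Lemma~\ref{lem:apriori}, and \eqref{eq:envelope} give $|g_{k'}|\le K^{95}\Gamma$ for all $k'\le k$. Hence $\P_k(k\text{ is large})\ge\frac13$.

The bracket in \eqref{eq:majority} is therefore at least $2/K$ for these $k$, and it is at least $-2\fC$ for all $k$. It follows that $\chi_j(V_{j,n}-V_{j,0})\ge\nu(T/K-K^{61})$. Since $\nu K^{61}\le K^{-139}\le\frac12|V_{j,0}|$, this proves (A1).
\end{proof}

\begin{lemma}\label{lem:patterns}
Assume Setting~\ref{set:induction}. Then \textup{(A2)--(A5)} hold at time $n$. Moreover, the following holds for every regular neuron $j$.
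\begin{enumerate}[label=(\roman*)]
\item Let $u$ be a trigger. Let $I=1$ if $\chi_u=\chi_j$ and $\zeta_{j,u}>0$, or if $u\ne*$ and $\chi_u=-\chi_j$, and let $I=0$ otherwise. Then at all points of $u$
\begin{equation}\label{eq:trigger}
\chi_j\chi_u(Z_{j,n}-Z_{j,0})\ge K^{-3}TI-K^{-8}T-\fe ,
\end{equation}
and for $u=*$ the term $\fe$ can be replaced by $2E_*$.
\item If $T\ge K^{60}$, then $Z_{j,n}\le K^2T$ at all points of the sites $[-\chi_j,l]$. If in addition $j$ has type $l$, then $Z_{j,n}\ge K^{27}T$ at all points of $[\chi_j,l]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
Fix $j$ and an index $i$, and write $\chi=\chi_j$ and $Z(u)=Z_{j,n}(x^{u,i})$. By (R2) and \eqref{eq:linear},
\begin{equation}\label{eq:approx}
Z(u)=\zeta_{j,u}+\ell_u(Y)+O(\fe).
\end{equation}

\emph{Triggers.} The terms in \eqref{eq:forms} with the factor $K^{-10}$ have modulus at most $K^{-8}T$. All other terms of $\chi\chi_u\ell_u(Y)$ are positive multiples of numbers of the form $\chi\chi_{u'}Y_{u'}$. If $\chi_u=\chi$, they include $Y_u$, and if $u\ne*$ and $\chi_u=-\chi$, they include $S_\chi$. Thus item (i) follows from Lemma~\ref{lem:channels}(i), (ii) and \eqref{eq:linear}.

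In the situation of (A2), the bound \eqref{eq:trigger} gives $Z(u)\ge K^{-120}+\frac12K^{-3}T-O(\fe)>0$. In the situation of (A3) we have $K^{-120}\le\rho_j\le K^{-4}T$, and \eqref{eq:trigger} gives $Z(u)\le\rho_j-\frac12K^{-3}T+O(\fe)<0$. If $j$ has type $l$, then Lemma~\ref{lem:channels}(iii) yields $|S_{-\chi}|\le K^{-3}+\fe$. For $u=*$ and for $u=(\chi,m)$ with $m<l$, we then infer from \eqref{eq:approx} and Lemma~\ref{lem:channels}(ii), (iv) that
\[
Z(u)\le-K^{-2}+K^{-3}-K^{-13}T+O(\fe)<0 .
\]
This proves (A4).

\emph{Bulk sites.} Let $T\ge K^{60}$. Since $\rho_j\le K$, Lemma~\ref{lem:channels}(iii) shows that the variables $Y_{-\chi,m}$ contribute at most $K^{45}(K^6+E)=O(K^{-9}T)$ to each form in \eqref{eq:forms}. Hence \eqref{eq:approx} becomes
\[
Z([-\chi,l])=S_\chi+O(K^{-9}T),\qquad Z([\chi,l])=K^{31}\Psi_l+O(K^{-9}T),
\]
where $\Psi_l=Y_{\chi,l}-K^{-6}S_\chi-K^{12}\sum_{m<l}Y_{\chi,m}$. By Lemma~\ref{lem:channels}(ii), the first of these numbers lies in $[K^{-4}T,K^2T]$.

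Suppose that $Z([\chi,l])>0$. Then $\Psi_l\ge-O(K^{-40}T)$, so Lemma~\ref{lem:channels}(i), (ii) gives $Y_{\chi,l}\ge K^{-10}T$. For every $l'>l$ it follows that $\Psi_{l'}\le\fC T-K^2T+O(\fe)\le-T$, and hence $Z([\chi,l'])<0$. This proves (A5). If $j$ has type $l$, then Lemma~\ref{lem:channels}(ii), (iv) gives $\Psi_l\ge K^{-3}T-K^{-4}T-O(\fe)\ge\frac12K^{-3}T$. This proves item (ii).
\end{proof}

\begin{lemma}\label{lem:signs}
Assume Setting~\ref{set:induction}. Then \textup{(A6)} holds at time $n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Fix a point of a site $u$, evaluate all functions at this point, and let $\Delta_j=\chi_j\chi_u(Z_{j,n}^+-Z_{j,0}^+)$. Suppose that $a,b,\phi\ge0$ are such that $\Delta_j\ge-a$ for all regular $j$, and $\Delta_j\ge b-a$ for at least $\phi H$ regular neurons with $|V_{j,0}|\ge1$. By Lemma~\ref{lem:outer}, each regular neuron satisfies $V_{j,n}=\chi_j|V_{j,n}|$, and $|V_{j,n}|\ge K^{-1}(1+\nu T)$ if $|V_{j,0}|\ge1$. Lemma~\ref{lem:residual} then gives
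\begin{equation}\label{eq:balance}
\chi_u\cR_n\ge\chi_u\cR_0+(1+\nu T)\bigl(\phi K^{-1}b-Ka-K^{-8}T\bigr).
\end{equation}
We choose $a,b,\phi$ in four cases, using that $z\mapsto z^+$ is non-decreasing and $1$-Lipschitz.

\emph{Case 1: $u=*$.} Regular neurons with $\chi_j=\chi_u$ and $\zeta_{j,u}>0$ are on at $u$ at the times $0$ and $n$. By Lemma~\ref{lem:patterns}(i) and (G2), we may take $a=K^{-8}T+2E_*$, $b=K^{-3}T$, and $\phi=\frac1{100}$. Then \eqref{eq:balance} and (G3) give
\[
\cR_n\ge h/K+(1+\nu T)\bigl(K^{-5}T-2K^2h/Q\bigr).
\]
Since $h(1+\nu T)\le h+T$, this implies (A6).

\emph{Case 2: $u\ne*$ is a trigger and $h\le T\le K^{-150}$.} By \eqref{eq:forms} and \eqref{eq:linear}, each neuron satisfies
\[
\chi_j\chi_u(Z_{j,n}-Z_{j,0})\ge K^{10}\chi_jY_*-\tfrac12K^2T,
\]
and we have $K^{10}E_*\le T$. Lemma~\ref{lem:apriori} gives $|Z_{j,n}-Z_{j,0}|\le K^{-139}$, so all regular neurons with $\zeta_{j,u}>0$ are on at $u$ at the times $0$ and $n$. We apply Lemma~\ref{lem:channels}(i) to $Y_*$ for all regular neurons, and Lemma~\ref{lem:channels}(ii) for those with $V_{j,0}\ge1$, $\zeta_{j,*}>0$, and $\zeta_{j,u}>0$. By (G2), we may thus take $a=K^2T$, $b=K^7T$, and $\phi=\frac1{100}$. Then \eqref{eq:balance} gives $\chi_u\cR_n\ge-Kh+K^5T(1+\nu T)$, which implies (A6).

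\emph{Case 3: $u\ne*$ is a trigger and $T\ge K^{-150}$.} Now $\fe+Kh\le K^{-100}T$. As in Case 1 we may take $a=K^{-8}T+\fe$, $b=K^{-3}T$, and $\phi=\frac1{100}$. This gives $\chi_u\cR_n\ge-Kh+K^{-5}T(1+\nu T)$, which implies (A6).

\emph{Case 4: $u=[\chi,l]$ and $T\ge K^{60}$.} Here $|Z_{j,0}|\le K^{-300}$ for regular $j$. By Lemma~\ref{lem:patterns}(ii) and (G2), we may take $a=K^2T$, $b=K^{27}T$, and $\phi=K^{-22}$. This gives $\chi_u\cR_n\ge-Kh+\frac12K^4T(1+\nu T)$, which implies (A6).
\end{proof}

\subsection{Divergence analysis for Adam processes in the training of wide ANNs}

\begin{theorem}\label{thm:wide}
There is an absolute constant $K_0$ such that in Setting~\ref{set:wide} with $K\ge K_0$ we have
\[
\P\bigl(\forall\,n\in\N\colon\ \cL(\Theta_n)\ge H^2t_n^4\bigr)\ge1-K^{-1/2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Fix an outcome in the event $\mathcal G$ of Lemma~\ref{lem:event}. For $n=0$ the assumption on earlier times in Setting~\ref{set:induction} is void. By induction, Lemmas~\ref{lem:outer}, \ref{lem:patterns}, and~\ref{lem:signs} therefore show that all times are admissible. At the points of the site $*$, property (A6) gives
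\[
|r^{\Theta_n}|\ge K^{-6}HB\sigma\varsigma\,\nu T_n^2=K^{-6}HBQ\,t_n^2 .
\]
This site has probability $K^{-2}$, so $\cL(\Theta_n)\ge K^{-14}Q^2H^2t_n^4\ge H^2t_n^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro:wide}]
Let $K$ be the least integer with $K\ge\max\{K_0,\delta^{-2}\}$ that satisfies the first condition in \eqref{eq:ass1}. Let $B=\max\{1,K^2F,Q^3\sqrt\varepsilon\}$ and $\fc=Q^{-4}$. The measure $\mu$ of Setting~\ref{set:data} depends only on $K$ and $B$. For $\sigma^2=2/H$, $\varsigma=1$, $H\ge1/\fc$, $\gamma_1\le\fc/H$, and $|f|\le F$, all conditions in \eqref{eq:ass1} and \eqref{eq:ass2} hold. Hence Theorem~\ref{thm:wide} applies.
\end{proof}

\begin{cor}\label{cor:other}
Let hyperparameters, $\delta\in(0,1)$, and $F\in[0,\infty)$ be given. Let $\Theta_0$ be Gaussian, either with the variances $(2/(d+H),2/(H+1))$ of \cite{Glorot} or with the fan-in variances $(2/d,2/H)$ of \cite{He}. Then for every sufficiently large $H$ there exist $d\in\N$, a finitely supported probability measure $\mu$ on $\R^d$, and $\fc>0$, all depending on $H$, such that \eqref{eq:intro:wide} holds whenever $|f|\le F$ and $\gamma_1\le\fc$.
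\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Take $K=\lfloor H^{1/800}\rfloor$ in Setting~\ref{set:data}. For large $H$ we have $K\ge\max\{K_0,\delta^{-2}\}$, the first condition in \eqref{eq:ass1} holds, and $Q^2\le H\le Q^5\le d$. In particular, $\sigma\le\varsigma$ for both initializations. Choose $B$ so large that \eqref{eq:ass2} holds for $|f|\le F$, let $\fc=Q^{-4}\sigma H^{-1/2}$, and apply Theorem~\ref{thm:wide}.
\end{proof}

\end{document}
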